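# An Ω(√n L) Iteration Lower Bound for Two-Sided Path Following and for Long-Step Newton Methods in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** – We show that two broad classes of feasible path following algorithms need $\Omega(\sqrt n\,L)$ iterations to bring the duality gap from $1$ to $2^{-L}$, on linear programs with $n$ variables and input length at most $L$. This holds for all large $n$ and for $Cn\log n\le L\le 2^{n/40}$, and it matches the classical upper bound to within a constant factor. Algorithms of the first class move along segments inside a fixed two-sided neighborhood of the central path, in arbitrary directions. Algorithms of the second class start from a centered point, keep their iterates in the one-sided wide neighborhood, never increase the gap, and take damped Newton steps toward targets within a constant factor of the mean complementarity product. For the first class we also find the exact dependence on the upper width of the neighborhood and on the dimension of the search space, up to dimensions of order $\sqrt n$ at fixed width.

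**Key Words** – Interior-point methods, Linear programming, Path following, Iteration complexity, Lower bounds.

## 1. Introduction

We are concerned with the linear program

$$(P)\qquad \min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ \ x\ge 0,$$

where $A$ is an $m\times n$ matrix and the data are integers written with $L$ bits in all. Renegar [16] solved it in $O(\sqrt n\,L)$ Newton steps. Kojima, Mizuno and Yoshise [8] gave a primal-dual algorithm that takes $O(nL)$ steps in a wide neighborhood of the central path. Monteiro and Adler [11] narrowed the neighborhood and obtained $O(\sqrt n\,L)$ steps and $O(n^3L)$ arithmetic operations.

The algorithm of [11] lowers the penalty parameter by the fixed factor $1-0.1/\sqrt n$. Its authors point out that any larger decrease is legitimate as long as the new point is still centered. Predictor-corrector methods [10], power series methods [12], multiple correctors [5] and layered least squares steps [2, 19] all use freedom of this kind. We ask whether it can improve the order $\sqrt n\,L$ in the worst case.

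The lower bounds known to us give one of the two factors at a time. Todd and Ye [18] showed that long-step algorithms may need $\Omega(n^{1/3})$ steps for a constant reduction of the gap; see also Sonnevend, Stoer and Zhao [17]. Deza, Nematollahi and Terlaky [6] used redundant constraints to give the central path nearly $\sqrt n$ turns, and Mut and Terlaky [13] derived a corresponding bound for the predictor-corrector algorithm. These bounds do not grow in proportion to the input length. Allamigeon et al. [1] forced exponentially many steps using exponentially long data, and [3] extends this to all self-concordant barriers. Those bounds are at most linear in $L$. The bound of Nesterov and Todd [14] has both factors, but applies only to steps of bounded local norm.

We prove the lower bound $\Omega(\sqrt n\,L)$, for large $n$ and $Cn\log n\le L\le2^{n/40}$, in two settings. Write $\mu=x^Tz/n$, where $z$ is the dual slack.

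* **Theorem 4.1** concerns trajectories along which $\beta\mu\le x_iz_i\le\Gamma\mu$ for all $i$. The directions may be chosen with full knowledge of the problem. If each iteration moves in a space of dimension $d$, at most a small multiple of $\sqrt{n/\Gamma}$, then $\Omega(\sqrt{n/\Gamma}\,L/d)$ iterations are needed for fixed $\beta$. This order is attained for $\beta=1/2$ and $\Gamma\ge2$.
* **Theorem 5.1** drops the upper bound on $x_iz_i$, except at the starting point. No purely geometric bound is then possible, since $O(L)$ segments always suffice. We show that damped Newton steps which do not increase the gap, and whose targets lie within a constant factor of $\mu$, still need $\Omega(\sqrt n\,L)$ iterations.

The construction has two parts. An *oscillator* makes the ratio of two variables swing back and forth $\Omega(L)$ times, at a cost of $O(1)$ input bits per swing. A set of about $\sqrt n$ *corners* must be passed during each swing. The corners are homogeneous in both the primal and the dual variables, so the same ones serve at every scale.

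The oscillator adapts the recursion of [1]. The use of repeated constraints as weights comes from [6], and Powell [15] used a long sequence of corners to slow down Karmarkar's algorithm. Lemma 4.5 is a weighted form of the comparison with the "max central path" in [2].

Section 2 fixes the notation, and Section 3 describes the linear programs. Section 4 treats two-sided neighborhoods, and Section 5 treats the wide neighborhood. Section 6 contains extensions and states the limits of the results.

## 2. Theoretical Background

The dual of $(P)$ is

$$(D)\qquad \max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\ \ z\ge0.$$

All problems in this paper satisfy the usual conditions.

**Assumption 2.1:** (a) $(P)$ has a feasible point with $x>0$. (b) $(D)$ has a feasible point with $z>0$. (c) $\operatorname{rank}(A)=m$.

Let $F$ be the set of feasible pairs $w=(x,z)$ with $x>0$ and $z>0$. The duality gap is $g(w)=x^Tz=c^Tx-b^Ty$, and $\mu=g(w)/n$. Primes denote the same quantities at a second point $w'$. Any two points of $F$ satisfy

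$$(x'-x)^T(z'-z)=0. \tag{2.1}$$

For each $\mu>0$ there is a unique *central* point, at which every $x_iz_i$ equals $\mu$ (see [20]). We put

$$N(\beta,\Gamma)=\{w\in F:\ \beta\mu\le x_iz_i\le\Gamma\mu\ \text{ for all } i\},\qquad N(\beta)=N(\beta,\infty).$$

The Euclidean neighborhoods of [10, 11], the symmetric neighborhoods of [5] and the robust neighborhood of [4] each lie in some $N(\beta,\Gamma)$ with constant $\beta$ and $\Gamma$. The set $N(\beta)$ is the *wide* neighborhood.

A *curve* is a continuous map from a compact interval into $F$. It has *$K$ pieces of dimension $d$* if the interval can be cut into $K$ closed subintervals, on each of which either $z$ stays in an affine space of dimension at most $d$, or $x$ stays on a line. A segment is a piece of dimension $1$, and a polynomial arc of degree $d$ is a piece of dimension $d$. The two alternatives allow for purely dual and purely primal algorithms.

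Logarithms are to base 2. The input length is the number of bits needed to list the nonzero data with their positions. We work in the range

$$Cn\log n\le L\le 2^{n/40}, \tag{2.2}$$

where $C\ge16$ is an absolute constant fixed in Proposition 3.1. If zero entries are charged as well, replace $n\log n$ by $n^2$.

**Proposition 2.2:** *Let $w,w'\in F$ and $\chi_i=x_iz_i'+x_i'z_i$. On the segment from $w$ to $w'$, the ratio of the $i$th product to the mean product lies between the least and the greatest of*

$$\frac{x_iz_i}{\mu},\qquad \frac{\chi_i}{\mu+\mu'},\qquad \frac{x_i'z_i'}{\mu'}.$$

**Proof:** At $(1-\theta)w+\theta w'$ the $i$th product is $(1-\theta)^2x_iz_i+\theta(1-\theta)\chi_i+\theta^2x_i'z_i'$. By (2.1), the mean of the $\chi_i$ is $\mu+\mu'$. So the mean product is $(1-\theta)^2\mu+\theta(1-\theta)(\mu+\mu')+\theta^2\mu'$. ∎

The next result shows how far a geometric lower bound can go. The identity behind it is familiar; see [19].

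**Proposition 2.3:** *Let $2\le\Gamma\le n$. The central points with gaps $1$ and $2^{-L}$ are joined by $O(\sqrt{n/\Gamma}\,L)$ segments in $N(1/2,\Gamma)$.*

**Proof:** Take central points with $\mu'=\theta^2\mu$, where $1-\theta=\frac12\sqrt{(\Gamma-1)/n}$. Each $\chi_i$ is at least $2\theta\mu$, and their sum is $n(1+\theta^2)\mu$. Hence $\chi_i\le2\theta\mu+n(1-\theta)^2\mu$, and $\chi_i/(\mu+\mu')\in[4/5,\Gamma]$. Now apply Proposition 2.2 to successive chords. ∎

## 3. The Construction

The parameters are integers $n$, $J\ge2$, $r\ge1$ and $\Lambda\ge2$, with

$$2J+5r+6\le n/4. \tag{3.1}$$

Put $A_k=2^{r-k}\Lambda$ for $0\le k\le r$. All variables are nonnegative, and the objective is to minimize the variable $t$.

The *oscillator* has $5r+3$ variables. Its equations are

$$p_0=1,\qquad q_0=2^{A_0}t, \tag{3.2}$$

and, for $k=1,\dots,r$,

$$o_k+e_k=p_{k-1},\quad o_k+f_k=q_{k-1},\quad p_k=2^{A_k}o_k,\quad q_k=p_{k-1}+q_{k-1}. \tag{3.3}$$

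We abbreviate $p=p_r$, $q=q_r$ and $S=p+q$.

There are $2J$ *corner variables* $u_j,v_j$. By (3.1), the remaining variables can be divided into three index sets $I_1,I_2,I_3$, each of size at least $n/4$. The remaining equations are

$$x_i=p\quad(i\in I_1),\qquad x_i=q\quad(i\in I_2), \tag{3.4}$$

$$u_j-v_j=(2J-j)p-(J+j)q\qquad(j=1,\dots,J), \tag{3.5}$$

$$\sum_{j=1}^J(u_j+v_j)+\sum_{i\in I_3}x_i=4J^2S. \tag{3.6}$$

Define the *position* of a point by

$$\psi=-J+3Jp/S\ \in[-J,2J].$$

Then (3.5) reads $u_j-v_j=(\psi-j)S$. Also, $\psi\le0$ when $p/q\le1/2$, and $\psi\ge J$ when $p/q\ge2$.

The variables in $I_3$ have zero cost and occur only in (3.6). They therefore share one dual slack, which we call $\lambda$. Let $u_j^*,v_j^*$ be the dual slacks of $u_j,v_j$. Adding their two dual equations gives

$$u_j^*+v_j^*=2\lambda. \tag{3.7}$$

**Proposition 3.1:**

*(a) Every nonnegative solution of (3.2)–(3.3) extends to a feasible point. The optimal value is $0$, and Assumption 2.1 holds.*

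*(b) Let $n$ be large, $J\le\sqrt n$ and $\Lambda\le n/2$, and let $L$ satisfy (2.2). Take the largest $r$ with $2^r\Lambda\le L/8$. Then $r\ge1$, (3.1) holds, $2^r>L/(16\Lambda)$, and the input length is at most $L$.*

**Proof:** (a) The right sides of (3.5) have total absolute value at most $2J^2S$, which is half the right side of (3.6). So every nonnegative solution of (3.2)–(3.3) extends, and a positive one extends to a positive point. Positive solutions exist for $t>0$, and nonnegative ones exist for $t=0$.

A bound on $t$ bounds every variable. By a theorem of the alternative, $(D)$ is therefore strictly feasible. Each equation contains a variable absent from the earlier equations, so the rows are independent.

(b) We have $L\ge16\Lambda$ and $r\le\log L\le n/40$, which give the first three claims. The coefficients $2^{A_k}$ take at most $2A_0+r+1\le L/2$ bits. There are $O(n)$ nonzero data, and the others are $O(n)$ in absolute value. They and all the positions take $O(n\log n)\le L/2$ bits if $C$ is large enough. ∎

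## 4. Lower Bounds in Two-Sided Neighborhoods

We first state the theorem and two corollaries. The proof of the theorem closes the section.

**Theorem 4.1:** *There is an absolute constant $c_0>0$ with the following property. Let $0<\beta\le1/2$, $\Gamma\ge1$ and $1\le d\le c_0\sqrt{\beta n/\Gamma}$, and let $L$ satisfy (2.2). There is a linear program with $n$ variables and input length at most $L$ on which every curve in $N(\beta,\Gamma)$, leading from gap at least $1$ to gap at most $2^{-L}$, needs at least*

$$c_0\,\sqrt{\frac{\beta n}{\Gamma}}\ \frac{L}{d\,\log(1/\beta)}$$

*pieces of dimension $d$.*

The algorithm of [11] uses an approximate Jacobian and tests centrality only at its iterates. The next corollary allows for both features.

**Corollary 4.2:** *Fix $0<\beta\le1\le\Gamma$. Consider algorithms whose iterates lie in $N(\beta,\Gamma)$, and whose steps $w\to w'$ satisfy $\mu'\le2\mu$ and*

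$$\bar z_i(x_i'-x_i)+\bar x_i(z_i'-z_i)=\alpha(\hat\mu-x_iz_i),\qquad i=1,\dots,n.$$

*At each step, $\alpha\in(0,1]$, $\hat\mu\in[0,\Gamma\mu]$ and the ratios $\bar x_i/x_i,\ \bar z_i/z_i\in[3/4,4/3]$ are arbitrary. For large $n$ and $L$ as in (2.2), there is a linear program with $n$ variables and input length at most $L$ on which all these algorithms need $\Omega(\sqrt n\,L)$ steps to go from gap at least $1$ to gap at most $2^{-L}$.*

**Proof:** We have

$$\bar z_ix_i'+\bar x_iz_i'=\bar z_ix_i+\bar x_iz_i+\alpha(\hat\mu-x_iz_i)\in[\beta\mu/2,\ 11\Gamma\mu/3].$$

Hence $\chi_i\in[3\beta\mu/8,\,5\Gamma\mu]$. By Proposition 2.2, every step lies in $N(\beta/8,5\Gamma)$. Apply Theorem 4.1 with $d=1$. ∎

Thus no rule for lowering the penalty parameter speeds up the algorithm of [11] by more than a constant factor in the worst case.

**Corollary 4.3:** *Let $\Gamma\ge2$ and $1\le d\le c_0\sqrt{n/(2\Gamma)}$, and let $L$ satisfy (2.2). Over problems with $n$ variables and input length at most $L$, the worst-case number of pieces of dimension $d$ needed to pass from gap $1$ to gap $2^{-L}$ in $N(1/2,\Gamma)$ is $\Theta(\sqrt{n/\Gamma}\,L/d)$.*

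**Proof:** Any $d$ consecutive segments form a piece of dimension $d$. Combine Proposition 2.3 with Theorem 4.1. ∎

We turn to the lemmas behind Theorem 4.1. For $G>0$, define

$$P_0=1,\quad Q_0=2^{A_0}G,\qquad P_k=2^{A_k}\min(P_{k-1},Q_{k-1}),\quad Q_k=P_{k-1}+Q_{k-1}.$$

These are the largest values of $p_k$ and $q_k$ over feasible points with $t\le G$. One feasible point with $t=G$ attains all of them. We call $T=-\log G$ the *depth* of the gap $G$, and put $\ell(T)=\log(P_r/Q_r)$.

**Lemma 4.4:** *The function $\ell$ is 1-Lipschitz, and $\ell(T)\le-\Lambda$ for $T\le0$. Moreover,*

$$|\ell(2\Lambda i)-(-1)^{i+1}\Lambda|\le2\qquad\text{for } i=0,1,\dots,2^r.$$

**Proof:** Multiplying $G$ by $a\ge1$ multiplies each $P_k$ and each $Q_k$ by a factor in $[1,a]$. This gives the Lipschitz property.

The numbers $\delta_k=\log(P_k/Q_k)$ satisfy

$$\delta_0=T-A_0,\qquad \delta_k=A_k-|\delta_{k-1}|-\log\bigl(1+2^{-|\delta_{k-1}|}\bigr).$$

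If $T\le0$, induction gives $\delta_k\le-A_k$ for every $k$.

Now let $T=2\Lambda i$. Compare $\delta_k$ with the sequence $d_0=\delta_0$, $d_k=A_k-|d_{k-1}|$. We have $d_k=2\Lambda i_k-A_k$, where

$$i_0=i,\qquad i_k=\min(i_{k-1},\ 2^{r-k+1}-i_{k-1}).$$

So $0\le i_k\le2^{r-k}$, and $i_k$ has the parity of $i$. It follows that $|d_k|\le A_k$, that $d_r=(-1)^{i+1}\Lambda$, and that $d_k$ is a multiple of $2\Lambda$ for $k<r$.

Suppose $|d_k|=|d_l|=a$ with $k<l$. Then $a\le A_l$, and induction gives $|d_j|=A_j-a$ for $k<j\le l$. Therefore $A_l=2a$. So among the $|d_k|$, zero occurs at most once and every other value at most twice.

Finally,

$$|\delta_k-d_k|\le\sum_{j<k}\log\bigl(1+2^{-|\delta_j|}\bigr).$$

Assume inductively that $|\delta_j-d_j|\le2$ for $j<k$. A term with $d_j=0$ is at most $1$, and any other term is at most $6\cdot2^{-|d_j|}$. The sum is therefore at most $1+12/(4^\Lambda-1)\le2$. ∎

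The copies (3.4) force every point of the wide neighborhood to follow this oscillation, with an error that does not depend on $n$.

**Lemma 4.5:** *If $w\in N(\beta)$ has depth $T$, then $|\log(p/q)-\ell(T)|\le\log(8/\beta)$.*

**Proof:** Let $G=g(w)$. The optimal value is $0$, so $b^Ty\le0$ and $t\le G$. Hence $p\le P_r$ and $q\le Q_r$.

Let $\hat x$ be a feasible point with objective value $G$ that attains $P_r$ and $Q_r$. Then $z^T\hat x=G-b^Ty\le2G$. On the other hand,

$$z^T\hat x\ \ge\ P_r\sum_{i\in I_1}z_i\ \ge\ P_r\cdot\frac n4\cdot\frac{\beta\mu}{p}=\frac{\beta GP_r}{4p}.$$

Thus $p\ge\beta P_r/8$. In the same way, $q\ge\beta Q_r/8$. ∎

The next lemma says that the corners are sharp at every scale.

**Lemma 4.6:** *Let $w\in N(\beta)$, and suppose that the product of each corner variable with its dual slack is at most $H\mu$. Put $\varepsilon=16HJ^2/(\beta n)$. Then $\min(u_j,v_j)\le\varepsilon S$ for all $j$, and*

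$$\frac{u_j^*}{2\lambda}\le\frac{\varepsilon}{\psi-j}\quad\text{if } j<\psi,\qquad\qquad \frac{v_j^*}{2\lambda}\le\frac{\varepsilon}{j-\psi}\quad\text{if } j>\psi.$$

**Proof:** By (3.6),

$$\beta\mu n/4\le\lambda\sum_{i\in I_3}x_i\le4J^2\lambda S.$$

So $H\mu\le\varepsilon\lambda S$. If $j\le\psi$, then (3.5) and (3.7) give

$$2\lambda v_j+(\psi-j)S\,u_j^*=u_ju_j^*+v_jv_j^*\le2\varepsilon\lambda S.$$

Both terms on the left are nonnegative, which proves the claims. The case $j\ge\psi$ is symmetric. ∎

**Proposition 4.7:** *Suppose that $\Lambda\ge\log(8/\beta)+3$, $256HJ^2\le\beta n$ and $J\ge8d+1$. Let $1\le\nu\le2^r$ be an integer. Consider a curve in $N(\beta)$ along which the products of the corner variables are at most $H\mu$. If it leads from depth at most $0$ to depth at least $2\Lambda\nu$, then it needs at least $\nu(J-1)/(8d)$ pieces of dimension $d$.*

**Proof:** Lemma 4.6 holds along the curve with $\varepsilon\le1/16$. Fix one piece. Let $M$ be the set of $i\in\{1,\dots,J-1\}$ for which the piece contains a point with $\psi=i+\frac12$. We claim that $|M|\le4d$.

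Suppose first that $z$ stays in an affine space of dimension at most $d$. For each $i\in M$, choose a point with $\psi=i+\frac12$, and put $a_j=u_j^*/(2\lambda)$ there. By Lemma 4.6 and (3.7), $a_j$ is within $\varepsilon/|j-\psi|$ of $0$ for $j\le i$, and within the same distance of $1$ for $j>i$.

Let $B$ be the $M\times M$ matrix whose $i$th row is $(a_{j+1}-a_j)_{j\in M}$. The squared distance from this row to the $i$th unit vector is at most

$$4\varepsilon^2\sum_{k\in\mathbb Z}\bigl(k+\tfrac12\bigr)^{-2}=4\pi^2\varepsilon^2<\tfrac12.$$

Hence $\dim\ker B\le\|B-I\|_F^2\le|M|/2$. Each row of $B$ is a multiple of the image of $z$ under one fixed linear map, so $\operatorname{rank}B\le d+1$. Therefore $|M|\le2d+2\le4d$.

Suppose next that $x$ stays on a line and that $|M|\ge2$. By continuity, the piece contains points with $\psi=j-\frac12$ and $\psi=j+\frac12$ for some $j$. It also contains every primal point between them. The linear inequality $u_j+v_j\ge S/2$ holds at both ends, so it holds at an intermediate point with $\psi=j$. But there $u_j=v_j\le\varepsilon S$, a contradiction. This proves the claim.

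For $i=0,\dots,\nu$, mark the first point of the curve with depth $2\Lambda i$. By Lemmas 4.4 and 4.5, the marked points have $p/q\le1/2$ for even $i$ and $p/q\ge2$ for odd $i$. Between two consecutive marks, $\psi$ therefore takes every value in $[0,J]$. By the claim, this needs at least $(J-1)/(4d)$ pieces.

Cutting the curve at the interior marks adds fewer than $\nu$ pieces. So the original number of pieces is at least

$$\nu\Bigl(\frac{J-1}{4d}-1\Bigr)\ge\frac{\nu(J-1)}{8d}.\qquad∎$$

**Proof of Theorem 4.1:** Take

$$J=\Bigl\lfloor\tfrac1{16}\sqrt{\beta n/\Gamma}\Bigr\rfloor,\qquad \Lambda=\lceil\log(8/\beta)\rceil+3\le8\log(1/\beta).$$

If $c_0$ is small enough, then $n$ is large, $J\ge8d+1$ and $\beta\ge1/n$. In particular, $\Lambda\le n/2$. Choose $r$ as in Proposition 3.1(b).

Since $2^{r+1}\Lambda\le L$, Proposition 4.7 applies with $H=\Gamma$ and $\nu=2^r$. It gives at least $L(J-1)/(128\Lambda d)$ pieces. ∎

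## 5. Newton Steps in the Wide Neighborhood

By Proposition 2.3 with $\Gamma=n$, the neighborhood $N(1/2)$ always contains a path of $O(L)$ segments. We now show that Newton steps with bounded targets cannot follow such a path.

Fix $0<\beta\le1/2$. A step from $w\in N(\beta)$ to $w'\in N(\beta)$ is *admissible* if $\mu'\le\mu$ and

$$z_i(x_i'-x_i)+x_i(z_i'-z_i)=\alpha(h_i-x_iz_i),\qquad i=1,\dots,n, \tag{5.1}$$

for some step length $\alpha\in(0,1]$ and some targets $h_i\in[\beta\mu,\mu/\beta]$.

The usual long-step algorithm [20] takes $h_i=\sigma\mu$, with $\sigma\le1$ bounded away from zero. Its steps are admissible for a suitable $\beta$. Here the step length and all $n$ targets may be chosen afresh at each iteration, with full knowledge of the problem.

**Theorem 5.1:** *For every $0<\beta\le1/2$ there are $c_\beta>0$ and $n_\beta$ with the following property. Let $n\ge n_\beta$, and let $L$ satisfy (2.2). There is a linear program with $n$ variables and input length at most $L$ on which at least $c_\beta\sqrt n\,L$ admissible steps are needed to go from any point of $N(\beta,1/\beta)$ with gap at least $1$ to a point with gap at most $2^{-L}$.*

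The difficulty is that a long step can enlarge the corner products relative to $\mu$, and so round off the corners. A constant loss per swing would ruin the bound after $O(\log n)$ swings. We show that the loss is undone while the oscillator is near one of its extremes.

Let $s$ and $\bar h$ be the means of $x_i$ and $h_i$ over $I_3$. Then

$$\beta\mu\le s\lambda\le4\mu. \tag{5.2}$$

For an admissible step, put

$$\rho=s'/s,\qquad \rho^*=\lambda'/\lambda,\qquad \tau=\alpha\bar h/(s\lambda)\in[\alpha\beta/4,\ \beta^{-2}].$$

Equation (5.1) is equivalent to

$$\chi_i=x_iz_i'+x_i'z_i=(2-\alpha)x_iz_i+\alpha h_i. \tag{5.3}$$

**Lemma 5.2:** *An admissible step satisfies:*

*(a) $\mu'\ge\beta\mu$ and $\ln(\mu/\mu')\le\alpha/\beta$;*

*(b) $x_i'z_i'\le\max(x_iz_i,\ \mu/\beta^3)$ for all $i$;*

*(c) $\rho+\rho^*=2-\alpha+\tau\le2/\beta^2$ and $|\rho-\rho^*|\le16\tau/\beta^3$.*

**Proof:** (a) By (2.1) and (5.1), $\mu'\ge(1-\alpha)\mu+\alpha\beta\mu$. So $\mu'\ge\beta\mu$, and $\ln(\mu/\mu')\le(\mu-\mu')/\mu'\le\alpha/\beta$.

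(b) The left side of (5.3) is at least $2\sqrt{x_iz_ix_i'z_i'}$. Hence

$$\sqrt{x_i'z_i'}\le\Bigl(1-\frac\alpha2\Bigr)\sqrt{x_iz_i}+\frac\alpha2\,\frac{h_i}{\sqrt{x_iz_i}},$$

and $h_i^2/(x_iz_i)\le\mu/\beta^3$.

(c) Averaging (5.3) over $I_3$ gives the identity, and $\tau\le\beta^{-2}$ gives the first bound.

Write $\Delta x=x'-x$ and $\Delta z=z'-z$. Square (5.1), divide by $x_iz_i$, sum, and use (2.1). This gives

$$\sum_{i=1}^n\Bigl(\frac{z_i}{x_i}\Delta x_i^2+\frac{x_i}{z_i}\Delta z_i^2\Bigr)=\alpha^2\sum_{i=1}^n\frac{(h_i-x_iz_i)^2}{x_iz_i}\le\frac{2\alpha^2n\mu}{\beta^3}.$$

By the Cauchy–Schwarz inequality, the terms on the left with $i\in I_3$ add up to at least

$$|I_3|\,s\lambda\bigl((\rho-1)^2+(\rho^*-1)^2\bigr)\ge\frac{n\beta\mu}{8}(\rho-\rho^*)^2.$$

Therefore $|\rho-\rho^*|\le4\alpha/\beta^2\le16\tau/\beta^3$. ∎

We measure primal variables in units of $s$ and dual slacks in units of $\lambda$. Put

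$$R_i=\frac{x_iz_i}{s\lambda},\qquad 1+\xi_i=\frac{x_i'/s'}{x_i/s},\qquad 1+\zeta_i=\frac{z_i'/\lambda'}{z_i/\lambda},$$

and define the constants

$$\eta=\beta^3/64,\qquad \omega=\eta/16,\qquad \gamma=\beta^4/32,\qquad \underline R=16/\beta^5.$$

**Lemma 5.3:** *If an admissible step has $\min(|\xi_i|,|\zeta_i|)\le\eta$, then*

$$R_i'\le\max\bigl(\underline R,\ (\mu'/\mu)^\gamma R_i\bigr).$$

**Proof:** Suppose $R_i\le4/\beta^2$. Then (5.2) and Lemma 5.2 give $x_i'z_i'\le16\mu/\beta^3$ and $s'\lambda'\ge\beta^2\mu$. So $R_i'\le\underline R$.

Suppose $R_i>4/\beta^2$. Divide (5.3) by $x_iz_i$ and subtract the identity of Lemma 5.2(c). Since $h_i/\bar h\le\beta^{-2}$, we obtain

$$\rho\,\xi_i+\rho^*\zeta_i=\tau\Bigl(\frac{h_i}{\bar hR_i}-1\Bigr)\le-\frac{3\tau}4.$$

By symmetry we may assume $|\xi_i|\le\eta$. Put $\kappa=\tau/\rho^*$. Then

$$\frac{R_i'}{R_i}\le(1+\xi_i)\Bigl(1-\frac{\rho}{\rho^*}\xi_i-\frac{3\kappa}4\Bigr)\le1+\eta\,\frac{|\rho-\rho^*|}{\rho^*}-\frac\kappa2\le1-\frac\kappa4.$$

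By Lemma 5.2, $\kappa/4\ge\alpha\beta^3/32\ge\gamma\ln(\mu/\mu')$. The result follows. ∎

Call a point *low* if $p\le\omega q$, and *high* if $q\le\omega p$.

**Lemma 5.4:** *Suppose that both ends of an admissible step are low, or that both are high. Suppose also that Lemma 4.6 holds at both ends with $\varepsilon\le\omega$. Then $\min(|\xi_i|,|\zeta_i|)\le\eta$ for every corner variable.*

**Proof:** At a low point, $j-\psi=J+j-3Jp/S$ lies in $[(1-3\omega)(J+j),\ J+j]$, and $u_j\le\omega S$. Hence both $v_j/S$ and $(u_j+v_j)/S$ equal $J+j$ up to a factor in $[1-3\omega,1+3\omega]$.

Since $\sum_j(J+j)\le2J^2$, equation (3.6) shows that $|I_3|s/S$ equals the constant $4J^2-\sum_j(J+j)$, up to a factor in the same interval. Between two low points, $v_j/s$ therefore changes by a factor of at most

$$\Bigl(\frac{1+3\omega}{1-3\omega}\Bigr)^2\le1+16\omega.$$

So $|\xi|\le\eta$ for the variable $v_j$.

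Also $j-\psi\ge1$, so $u_j^*/(2\lambda)\in[1-\omega,1]$ at both points. Thus $|\zeta|\le\eta$ for the variable $u_j$.

For high points, exchange $u_j$ and $v_j$, and replace $J+j$ by $2J-j$. ∎

**Proof of Theorem 5.1:** Define the following constants, which depend only on $\beta$:

$$E=\log\frac{32}{\beta\omega},\qquad \overline R=\frac{4^{E+1}\underline R}{\beta^3},\qquad H=\frac{4\overline R}{\beta},\qquad \Lambda=\Bigl\lceil E+\log\frac1\beta+\frac1\gamma\log\frac{\overline R}{\underline R}\Bigr\rceil.$$

Take $J=\lfloor\sqrt{\omega\beta n/(16H)}\rfloor$, so that $\varepsilon\le\omega$ in Lemma 4.6. For $n\ge n_\beta$ we have $J\ge9$, and we may choose $r$ as in Proposition 3.1(b).

Consider the intervals of depth

$$D_0=(-\infty,\ \Lambda-E],\qquad D_i=[(2i-1)\Lambda+E,\ (2i+1)\Lambda-E]\quad(1\le i\le2^r).$$

By Lemmas 4.4 and 4.5, a point of $N(\beta)$ with depth in $D_i$ is low for even $i$ and high for odd $i$.

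The depth never decreases, and one step increases it by at most $\log(1/\beta)$. The final depth is at least $L$, which lies beyond $D_{2^r}$. So the iterates in each $D_i$ form a nonempty consecutive block. The block reaches to within $\log(1/\beta)$ of each finite endpoint of $D_i$.

Let $R$ be the largest $R_i$ among the corner variables. We prove by induction that $R\le\underline R$ at the end of each block, and that $R\le\overline R$ at all iterates up to the end of the last block. Initially $R\le\beta^{-2}\le\underline R$.

*Inside a block.* Suppose $R\le\overline R$ before a step. By (5.2) and Lemma 5.2, the corner products are at most $4\overline R\mu\le H\mu'$ both before and after the step. Lemmas 4.6, 5.4 and 5.3 then give

$$R'\le\max\bigl(\underline R,\ (\mu'/\mu)^\gamma R\bigr).$$

So $R\le\overline R$ throughout the block, and $R\le\underline R$ throughout block $0$. Over any later block the depth increases by at least

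$$2\Lambda-2E-2\log(1/\beta)\ \ge\ \gamma^{-1}\log(\overline R/\underline R).$$

Hence $R\le\underline R$ at its end.

*Between blocks.* Let $\tilde\mu$ be the value of $\mu$ at the end of a block. By Lemma 5.2(b), the corner products remain at most $4\underline R\tilde\mu$ from then on. Up to and including the first iterate of the next block, the depth increases by at most $2E+2\log(1/\beta)$. So $\mu\ge4^{-E}\beta^2\tilde\mu$ there, and (5.2) gives $R\le\overline R$. This completes the induction.

Now join the iterates by segments, up to the end of the last block. This curve reaches depth at least $2^{r+1}\Lambda$. By (5.3), $\chi_i\ge2\beta\mu$ for every variable, and $\chi_i\le2H\mu$ for every corner variable. By Proposition 2.2, the curve lies in $N(\beta)$, and its corner products are at most $2H$ times the mean product.

Proposition 4.7 now applies with $2H$ in place of $H$, with $d=1$ and with $\nu=2^r$. The number of steps is at least $L(J-1)/(128\Lambda)\ge c_\beta\sqrt n\,L$. ∎

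## 6. Remarks and Extensions

(1) In our instances $m\ge n/2$ and $n-m\ge n/4$. Theorem 4.1 covers weighted central paths whose weights stay within constant factors of their mean, even if the weights vary from point to point. The regularized weights of Lee and Sidford [9] have this property when the rank is proportional to $n$.

(2) Long numbers are not essential. Replace each multiplication by $2^{A_k}$ with a chain of $A_k$ doubling equations. This adds at most $2A_0$ variables and leaves the proofs unchanged. Taking $A_0$ to be a small multiple of $n$ gives problems with $O(n)$ nonzero entries, all at most $n$ in absolute value. For fixed $\beta$, $\Gamma$ and $d$, both classes of algorithms need $\Omega(n^{3/2})$ iterations to reach gap $2^{-n}$ on them.

(3) The theorems concern the stated classes of feasible algorithms, run until the gap is small. They are not lower bounds for linear programming itself. Like those of [6], the instances are highly redundant and are easy to solve by inspection. We prove nothing about infeasible methods or arbitrary barriers. The recent method of Jiang, Kyng and Zöcklein [7] reduces the gap by a constant factor per iteration. It lies outside both classes, because it jumps to the next center by solving a nonlinear equation.

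### 6.1. Steps Without Centering

Theorem 5.1 needs targets bounded away from zero, because centering is what restores the corners between swings. We have not proved $\Omega(\sqrt n\,L)$ for pure affine scaling steps in the wide neighborhood. For a single swing the restriction can be dropped.

Allow all targets $0\le h_i\le\mu/\beta$ in (5.1). Start in $N(\beta,1/\beta)$ with gap $1$ and mean product $\mu_0$. Lemma 5.2(b) still holds, so every product at every iterate is at most $\mu_0/\beta^3$. By (5.3), $\beta\mu\le\chi_i\le2\mu_0/\beta^3$. Hence the segments lie in $N(\beta/2)$, and all products along them are at most $\mu_0/\beta^3$.

Take $\Lambda=\lceil\log(16/\beta)\rceil+3$, and stop the curve at gap $4^{-\Lambda}$. Proposition 4.7 applies with $\beta/2$ in place of $\beta$, with $H=4^\Lambda/\beta^3$, $\nu=d=1$, and $J$ a small multiple of $\sqrt n$.

For fixed $\beta$, therefore, $\Omega(\sqrt n)$ such steps are needed to reduce the gap by the constant factor $4^\Lambda$. For this class of steps, the result raises the exponent $1/3$ of [18] to $1/2$.
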